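\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\DT}{\mathcal{D}_T}
\newcommand{\hDS}{\widehat{\mathcal{D}}_S}
\newcommand{\hDT}{\widehat{\mathcal{D}}_T}
\newcommand{\LT}{\mathcal{L}_T}
\newcommand{\LS}{\widehat{\mathcal{L}}_S}
\DeclareMathOperator{\tr}{tr}

\title{A Short Proof of Sharpness-Based\\ Out-of-Distribution Generalization Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
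\maketitle

\begin{abstract}
Flat minima are often observed to tolerate distribution shift. Zou et al.\ (2024) explain this by bounding the robustness of a random ReLU network by its sharpness, and its out-of-distribution (OOD) risk by its robustness. We give short proofs of both bounds. The first, their main theorem, follows once the curvatures in the data and in the weights are expressed through the same matrix, the Gram matrix of the active neurons. A Chernoff bound for this matrix replaces the block-matrix decomposition and the spherical-cap calculations of the original proof. It also gives an explicit error term and a failure probability that is exponentially small in the width. The printed statement of that theorem omits conditions that its proof uses; we state them and show that it is false without them. The second bound follows from Hoeffding's inequality, with every error term at least halved.
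\end{abstract}

\section{Introduction}

A model trained on one distribution is often evaluated on another, and OOD generalization theory asks how much its risk can grow. Bounds based on the size of the hypothesis class say little about very wide networks. Algorithmic robustness \citep{xu} avoids this dependence: it cuts the sample space into cells and measures how much the loss varies inside a cell.

\citet{zou} connect this notion to optimization. Their Theorem 3.1 bounds the target risk of a robust model. Their Theorem 3.4, which they call their main theorem, bounds the robustness constant of a random ReLU network by its sharpness. Its proof begins with a Taylor expansion and splits the Hessian by a unitary decomposition of positive block matrices. It then reduces a sum over neurons to a single neuron, and estimates the area of a spherical cap through Gamma functions, Robbins' inequalities and a case analysis on the dimension.

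We keep the Taylor expansion and replace everything after it. Near a training input $x$, the network is the bilinear form $x^\top A_xw/\sqrt d$, where $A_x$ holds the active neurons. Put $G_x=A_xA_x^\top$. The gradient in $x$ is controlled by $\|G_x\|$, and the size of the gradient in $w$ is determined by $x^\top G_xx$. By symmetry $\EE G_x$ is a multiple of the identity, so comparing the two is a matter of concentration.

This paper contributes the following.
\begin{itemize}
\item A short proof of the sharpness--robustness inequality, with the original constants, an explicit $\cO(d/m)$ term, and a success probability that tends to one with the width (Theorem~\ref{thm:main}, Corollary~\ref{cor:source}).
\item A one-paragraph proof of a stronger robust OOD bound (Theorem~\ref{thm:ood}).
\item A two-point example showing that the conditions we take over from the original proof cannot be left out of the statement (Section~\ref{sec:cases}).
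\end{itemize}

\section{Preliminary}

\paragraph{Notations}
We write $[n]=\{1,\dots,n\}$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. The sample size, input dimension and width are $n$, $d$ and $m$.

\subsection{Problem formulation}
The training sample $S=((x_k,y_k))_{k\in[n]}$ lies in a space $\mathcal Z=\mathcal X\times\mathcal Y$ and has empirical distribution $\hDS$. The empirical distribution of $n$ independent draws from the target distribution $\DT$ is $\hDT$. For a model $f$, a loss $\ell\ge0$ and $z=(x,y)$, put
\[
\ell_f(z)=\ell(f(x),y),\qquad \LS(f)=\EE_{z\sim\hDS}\,\ell_f(z),\qquad \LT(f)=\EE_{z\sim\DT}\,\ell_f(z).
\]

\subsection{Algorithmic robustness}
Let $C_1,\dots,C_K$ partition $\mathcal Z$ into nonempty measurable cells. A cell is \emph{occupied} if it contains a point of $S$.

\begin{definition}[Robustness, \citealp{xu}]
A model $f$ is \emph{$(K,\epsilon)$-robust} on this partition if $|\ell_f(s)-\ell_f(z)|\le\epsilon$ whenever $s\in S$ and $z\in\mathcal Z$ share a cell.
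\end{definition}

Following \citet{zou}, we measure the shift by $d_K=\sum_{i=1}^K|\hDS(C_i)-\hDT(C_i)|$.

\section{Main Results}

We first bound the target risk by robustness, then bound robustness by sharpness, and finally examine the hypotheses. The proofs of the two theorems are independent of each other.

\subsection{Robust OOD Generalization Bound}

\begin{theorem}\label{thm:ood}
Let $0\le\ell\le M$ and $\delta\in(0,1)$, and let the partition be independent of the target sample. With probability at least $1-\delta$, every $f$ and $\epsilon$ such that $f$ is $(K,\epsilon)$-robust satisfy
\begin{equation}\label{eq:ood}
\LT(f)\le\LS(f)+\frac M2d_K+\epsilon+M\sqrt{\frac{K\ln2+\ln(1/\delta)}{2n}}.
\end{equation}
\end{theorem}

\begin{remark}
Theorem 3.1 of \citet{zou} has the larger terms $Md_K$, $2\epsilon$ and $3M\sqrt{(2K\ln2+2\ln(2/\delta))/n}$. Their proof passes through the expected source risk, so it needs a fixed partition and an in-domain generalization theorem. The proof in Appendix~\ref{app:ood} never uses that risk. If the two samples are independent, the partition may therefore depend on $S$.
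\end{remark}

\subsection{Sharpness and Robustness}

Fix $S$, with inputs in $\RR^d$ and real labels. Let $A=[a_1,\dots,a_m]$ have independent columns, uniform on the sphere of radius $\sqrt d$ in $\RR^d$. For $w\in\RR^m$, the random ReLU network is
\[
f(x)=\frac1{\sqrt d}\sum_{j=1}^m w_j\max\{a_j^\top x,0\}.
\]

\begin{definition}[Sharpness, \citealp{petzka}]
The sharpness at the $k$th training point and the sharpness on $S$ are
\[
\kappa_k=\|w\|^2\tr\nabla_w^2\,\ell(f(x_k),y_k),\qquad
\kappa=\frac1n\sum_{k=1}^n\kappa_k=\|w\|^2\tr\nabla_w^2\LS(f).
\]
\end{definition}

We average over $S$, as the original proof does. Summing instead only enlarges our upper bounds. We work under two assumptions.

\begin{enumerate}
\item[(i)] \emph{Loss.} The loss $\ell$ is convex in its first argument and twice differentiable at each $(f(x_k),y_k)$. Either (a) it is jointly convex and $\partial_y^2\ell\le\partial_f^2\ell$ at these points, or (b) it is affine in $y$.
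\item[(ii)] \emph{Cells.} There are $L,\rho>0$ with the following property. In each occupied cell $C_i$, let $z_i$ be a training point of largest loss. Some minimizer $z_i^*$ of $\ell_f$ over $C_i$ is a local minimum in $\RR^{d+1}$ and satisfies $\|z_i-z_i^*\|\le\rho/L$. The Hessian $\nabla_z^2\ell_f$ exists and is $L$-Lipschitz along each segment from $z_i^*$ to a point of $C_i$.
\end{enumerate}

Assumption (i) covers the losses considered by \citet{zou}. Convex regression losses $\psi(f-y)$ are of type (a), and cross-entropy and negative log-likelihood are of type (b). Assumption (ii) is their hypothesis on the cells in the form used in their Lemma D.2, with $\rho=\rho_{\max}(L)$.

Let $n'$ be the least positive integer with $\max_k\kappa_k\le n'\kappa$. Convexity gives $\kappa_k\ge0$, so $n'\le n$. Two robustness constants must be distinguished:
\[
\epsilon(S,A)=\max_{C_i\text{ occupied}}\ \sup_{s\in S\cap C_i,\ z\in C_i}|\ell_f(s)-\ell_f(z)|,
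\qquad
\epsilon_-(S,A)=\max_{C_i\text{ occupied}}\big(\ell_f(z_i)-\ell_f(z_i^*)\big).
\]
\citet{zou} define the first, identify it with the second in the proof of their Lemma D.2, and then bound the second. The two can differ, so we treat both.

\begin{theorem}\label{thm:main}
Suppose $\|x_k\|^2=R>1$ for all $k\in[n]$, and put $\lambda=(R-1)/(18R)$. With probability at least $1-2ne^{-\lambda^2m}$ over $A$, for every $w\ne0$ and every partition satisfying \textup{(i)} and \textup{(ii)},
\begin{equation}\label{eq:main}
\epsilon_-(S,A)\le B:=\frac{\rho^2}{2L^2}\left(n'\Big[1+c\,\frac dm\Big]\kappa+\frac{4\rho}3\right),
\qquad c=\frac{324}{R-1}+\frac3{R\|w\|^2}.
\end{equation}
If each occupied cell $C_i$ lies within distance $\rho/L$ of $z_i^*$, then also $\epsilon(S,A)\le B$.
\end{theorem}

The event does not depend on $w$, so the theorem applies to an empirical minimizer $\hat w$. This gives Theorem 3.4 of \citet{zou}, with their probability, for the quantity that their proof bounds.

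\begin{corollary}\label{cor:source}
In the setting of Theorem~\ref{thm:main}, let $d\ge2$ and $m\ge m_0:=\lambda^{-2}\ln(\pi n\sqrt R)$. With probability at least
\[
p=\min\left\{\frac2\pi\arccos\big(R^{-1/2}\big),\ \left|1-\frac{\sqrt{2d-4}}{\sqrt{\pi R}}\,e^{\frac1{4d-9}}\right|\right\}
\]
we have
\begin{equation}\label{eq:source}
\epsilon_-(S,A)\le\frac{\rho^2}{2L^2}\left(\Big[n'+\cO\Big(\frac dm\Big)\Big]\kappa+\frac{4\rho}3\right),
\end{equation}
where the $\cO(d/m)$ term is $n'cd/m$. Under the last condition of Theorem~\ref{thm:main}, the same bound holds for $\epsilon(S,A)$.
\end{corollary}

\begin{remark}
No value of $R$ is lost, since $p$ is zero for $R=1$ and undefined for $R<1$. The original proof assumes $m\gg d$, and its Lemma D.5 assumes $R\ge d^2$. It absorbs $n'$ into the $\cO$-notation, and it discards the curvature in the label by an estimate that needs $d\|\hat w\|^2$ to be bounded below. In that regime $c$ is bounded and $m_0\le1296\ln(\pi n\sqrt R)$. If $R\|\hat w\|^2$ tends to zero, the explicit value of $c$ must be kept.
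\end{remark}

The proofs are in Appendix~\ref{app:main}. The two theorems combine by a union bound. If the hypotheses of both hold, including the last condition of Theorem~\ref{thm:main}, then \eqref{eq:ood} holds with $B$ in place of $\epsilon$, with probability at least $1-\delta-2ne^{-\lambda^2m}$.

\subsection{Case Study}\label{sec:cases}

The printed Theorem 3.4 of \citet{zou} asserts \eqref{eq:source} for $\epsilon(S,A)$ and mentions none of the qualifications above. Read literally it is false, and one small problem shows why each qualification is there.

Let $m\ge2$, $\ell(f,y)=\frac12(f-y)^2$, $\mathcal Z=\{x_0\}\times\mathcal Y$ with $\|x_0\|^2=R$, and $S=((x_0,t),(x_0,-t))$. The empirical minimizers are the $w$ with $f(x_0)=0$, and they include vectors of every norm. For each of them,
\[
\ell_f(x_0,y)=\frac{y^2}2,\qquad \kappa=\frac{\|w\|^2}d\sum_{j}\max\{a_j^\top x_0,0\}^2\le mR\|w\|^2 .
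\]
Almost surely $f$ is linear near $x_0$. The Hessian of $\ell_f$ is then constant on $\mathcal Z$, and every $L>0$ is admissible.

\begin{example}[For $\epsilon$, the distance from $z_i$ to $z_i^*$ is not enough]
Take $t=0$, $\mathcal Y=[-1,1]$, one cell, and $\|w\|=L=1$. Then $z_1=z_1^*$, so every $\rho>0$ is admissible. The right side of \eqref{eq:source} tends to zero with $\rho$, while $\epsilon(S,A)=1/2$.
\end{example}

\begin{example}[Minimizing over the cell is not enough]
Take $t=1$, two cells with labels in $[1-r,1]$ and $[-1,r-1]$, $\|w\|=L=1$ and $\rho=r<1$. The minimizers over the cells are not local minima. Both robustness constants equal $r-r^2/2$, while the right side of \eqref{eq:source} is $\cO(r^2)$ as $r\to0$.
\end{example}

\begin{example}[The norm and the width matter]\label{ex:width}
Take $t=1$, $\mathcal Y=[-1,1]$, one cell, and $\rho=L=1/2$. Both robustness constants equal $1/2$, so \eqref{eq:source} requires $[n'+\cO(d/m)]\kappa\ge1/3$. Letting $w\to0$ shows that the implied constant must depend on $\|w\|$. Moreover, with probability $2^{-m}$ no neuron is active at $x_0$, and then $\kappa=0$ for every $w$. Success probability $p$ therefore requires $m\ge\log_2\frac1{1-p}$, which is unbounded as $R\to\infty$.
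\end{example}

\section{Related Work}

Robustness bounds originate with \citet{xu}, and \citet{kawaguchi} and \citet{than} refine them within a single domain. \citet{mansour} apply robustness to domain adaptation through a worst-case loss on each cell, a device that our proof of Theorem~\ref{thm:ood} shares. The union bound over sets of cells in that proof is the usual argument for the Bretagnolle--Huber--Carol inequality.

The closest work is \citet{zou}. The form of both bounds and the Taylor expansion at $z_i^*$ are theirs, and we know of no other proof of their theorems. Earlier, \citet{petzka} related sharpness to perturbations of the features, and \citet{ma} bounded the input gradient of a network by its gradient in the first-layer weights. We use the same idea of comparing two gradients, but here the first layer is frozen and sharpness sees only the output weights. Concentration of $G_x$ is also known: it is the diagonal case of the Weight Distribution Condition of \citet{hand}. We need it at only $n$ points, and prove it by the standard net argument for sample covariance matrices \citep{vershynin}. Our contribution is to see that it yields the sharpness bound directly.

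\section{Conclusion}

For a random ReLU network, sharpness controls robustness because one Gram matrix with isotropic mean governs the curvature in both the data and the weights. Robustness in turn controls the target risk through a direct comparison of cell frequencies. The main restriction, inherited from the original result, is that every occupied cell must contain a local minimum of the loss.

\appendix

\section{Proof of the Domain Shift Bound}\label{app:ood}

\begin{proof}[Proof of Theorem~\ref{thm:ood}]
Condition on the partition, and let $\tau$ be the square root in \eqref{eq:ood}. For a fixed set $U$, Hoeffding's inequality gives $\PP(\DT(U)>\hDT(U)+\tau)\le e^{-2n\tau^2}=\delta2^{-K}$. So, with probability at least $1-\delta$, all $2^K$ unions of cells satisfy $\DT(U)\le\hDT(U)+\tau$.

Let $U$ be the union of the cells with $\DT(C_i)>\hDS(C_i)$, and put $u_i=\sup_{C_i}\ell_f\in[0,M]$. Then $\LT(f)\le\sum_iu_i\DT(C_i)$, and robustness gives $\sum_iu_i\hDS(C_i)\le\LS(f)+\epsilon$. Hence
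\[
\LT(f)-\LS(f)-\epsilon\le\sum_iu_i\big(\DT(C_i)-\hDS(C_i)\big)\le M\big(\DT(U)-\hDS(U)\big)\le M\Big(\tau+\frac{d_K}2\Big).
\]
The last step uses $\hDT(U)-\hDS(U)\le d_K/2$, which holds because both measures have mass one.
\end{proof}

\section{Sharpness and Robustness}\label{app:main}

Let $A_x$ be $A$ with the columns satisfying $a_j^\top x\le0$ replaced by zero, and put
\[
G_x=A_xA_x^\top=\sum_{j=1}^m a_ja_j^\top\,\mathbf 1\{a_j^\top x>0\},\qquad Q_x=x^\top G_xx .
\]
We use one elementary fact about nets \citep[Lemmas 5.2 and 5.4]{vershynin}: there is a set $\mathcal N$ of at most $9^d$ unit vectors such that $\|W\|\le2\max_{u\in\mathcal N}|u^\top Wu|$ for every symmetric $d\times d$ matrix $W$.

\begin{lemma}\label{lem:gram}
Fix $x$ with $\|x\|^2=R>1$, and let $\lambda=(R-1)/(18R)$. With probability at least $1-2e^{-\lambda^2m}$,
\begin{equation}\label{eq:gram}
Q_x\ge Rm/3\qquad\text{and}\qquad\|G_x\|\le Q_x+6d/\lambda .
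\end{equation}
\end{lemma}

\begin{proof}
For a unit vector $u$, the form $u^\top G_xu$ is a sum of $m$ independent copies of $\xi=(a^\top u)^2\mathbf 1\{a^\top x>0\}$, where $a=a_1$. A standard Gaussian vector can be written as $ra$, with $r$ independent of $a$ and $\EE r^2=1$. Since $\EE r^{2q}\ge1$, we get $\EE(a^\top u)^{2q}\le(2q-1)!!\le2^{q-1}q!$ for integers $q\ge1$, with equality at $q=1$. The symmetry $a\mapsto-a$ gives $\EE\xi^q=\frac12\EE(a^\top u)^{2q}$. As $\lambda\le1/4$,
\[
\EE e^{\pm\lambda\xi}\le1\pm\frac\lambda2+\sum_{q\ge2}2^{q-2}\lambda^q\le e^{\pm\lambda/2+2\lambda^2}.
\]
By Markov's inequality, for either sign and every $s\ge0$,
\[
\PP\big(\pm(u^\top G_xu-m/2)>3\lambda m+s\big)\le e^{-\lambda^2m-\lambda s}.
\]
Use the lower tail at $u=x/\sqrt R$ with $s=0$, and both tails at each $u\in\mathcal N$ with $s=3d/\lambda$. Since $2\cdot9^de^{-3d}\le1$, with probability at least $1-2e^{-\lambda^2m}$ we have
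\[
Q_x\ge R\big(\tfrac12-3\lambda\big)m,\qquad
\|G_x\|\le\tfrac m2+\big\|G_x-\tfrac m2I\big\|\le\big(\tfrac12+6\lambda\big)m+6d/\lambda .
\]
Finally, $R(\frac12-3\lambda)=\frac12+\frac{R-1}3$ is at least $R/3$ and at least $\frac12+6\lambda$.
\end{proof}

\begin{remark}
If $R\ge3d$, even the net is unnecessary, because $\|G_x\|\le\tr G_x\le md\le Rm/3$. For $d\ge3$ this includes the range $R\ge d^2$ of the original spherical-cap lemma.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
With probability at least $1-2ne^{-\lambda^2m}$, \eqref{eq:gram} holds at all training inputs and no $a_j^\top x_k$ vanishes. Fix such an $A$ and an occupied cell $C_i$, and write $z_i=(x_k,y_k)$.

\emph{The two gradients.} Near $x_k$ we have $f(x)=x^\top A_{x_k}w/\sqrt d$. Put $g=\nabla_xf(x_k)$ and $D=\partial_f^2\ell(f(x_k),y_k)\ge0$. By the chain rule,
\[
\|g\|^2\le\frac{\|w\|^2\,\|G_{x_k}\|}d,\qquad\kappa_k=\frac{D\|w\|^2Q_{x_k}}d .
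\]
Together with \eqref{eq:gram}, this gives
\begin{equation}\label{eq:compare}
D(1+\|g\|^2)\le\kappa_k\,\frac{\|G_{x_k}\|+d/\|w\|^2}{Q_{x_k}}
\le\kappa_k\left[1+\frac{3d}{Rm}\Big(\frac6\lambda+\frac1{\|w\|^2}\Big)\right]
\le n'\Big[1+c\,\frac dm\Big]\kappa .
\end{equation}

\emph{The Hessian.} Let $H$ and $H^*$ be the Hessians of $\ell_f$ at $z_i$ and $z_i^*$. The $x$-block of $H$ is $Dgg^\top$, and $\|H-H^*\|\le\rho$ by (ii). For a loss of type (a), $H$ is positive semidefinite, so $\|H\|\le\tr H\le D(1+\|g\|^2)$. For a loss of type (b), $H^*$ is positive semidefinite because $z_i^*$ is a local minimum, and its last diagonal entry is zero. It therefore vanishes outside its $x$-block, which is within $\rho$ of $Dgg^\top$. In both cases
\begin{equation}\label{eq:hess}
\|H^*\|\le D(1+\|g\|^2)+\rho .
\end{equation}

\emph{Taylor's formula.} Let $z\in C_i$ satisfy $\|z-z_i^*\|\le\rho/L$. Since $\nabla\ell_f(z_i^*)=0$,
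\[
0\le\ell_f(z)-\ell_f(z_i^*)\le\frac{\|H^*\|}2\|z-z_i^*\|^2+\frac L6\|z-z_i^*\|^3
\le\frac{\rho^2}{2L^2}\Big(\|H^*\|+\frac\rho3\Big)\le B,
\]
by \eqref{eq:hess} and \eqref{eq:compare}. Taking $z=z_i$ gives $\epsilon_-(S,A)\le B$. If every $z\in C_i$ is allowed, all losses in $C_i$ lie in an interval of length $B$, which gives $\epsilon(S,A)\le B$.
\end{proof}

\begin{remark}
If the label is constant on each cell, as is natural for discrete labels, assumption (ii) is needed only in the variable $x$. Then $H=Dgg^\top$ and \eqref{eq:hess} is immediate.
\end{remark}

\subsection{Proof of Corollary~\ref{cor:source}}

\begin{proof}
For $m\ge m_0$ we have $2ne^{-\lambda^2m}\le\frac2{\pi\sqrt R}\le\frac2\pi\arcsin(R^{-1/2})\le1-p$.
\end{proof}

\section{Narrow Networks}

This appendix is not used above. It shows that the conclusion of Corollary~\ref{cor:source} extends to $\log_2\frac{2n}{1-p}\le m<m_0$, with an implied constant that again depends only on $n$, $R$ and $\|w\|$.

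For $d\ge2$ and a unit vector $u$, the density of $a_j^\top u$ is proportional to $(1-s^2/d)^{(d-3)/2}$. This function lies between $1/2$ and $\sqrt2$ on $[-1,1]$, so the density is at most $\sqrt2$ there. Hence
\[
\PP\Big(\max_ja_j^\top u\le\frac1{6m}\Big)\le2^{-m}\Big(1+\frac1{2m}\Big)^m\le2^{1-m}.
\]
With probability at least $1-n2^{1-m}\ge p$, we thus have $Q_{x_k}\ge R/(36m^2)$ for every $k$. Since $\|G_{x_k}\|\le md$, the first inequality in \eqref{eq:compare} gives
\[
D(1+\|g\|^2)\le\frac{36m_0^3\,(m_0+\|w\|^{-2})}R\cdot\frac dm\cdot n'\kappa,
\]
and the rest of the proof is unchanged. Example~\ref{ex:width} refutes the bound for $2\le m<\log_2\frac1{1-p}$. We make no claim for widths between $\log_2\frac1{1-p}$ and $\log_2\frac{2n}{1-p}$.

\end{document}
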